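\documentclass{llncs}

\usepackage{amssymb,amsmath}

\newcommand{\mylike}{\textsc{Like}}
\newcommand{\myblike}{\textsc{Balanced Like}}
\newcommand{\mymax}{\textsc{Maximum Like}}
\newcommand{\myrank}{\textsc{Ranking}}
\newcommand{\myshift}{\textsc{Shifted Ranking}}
\newcommand{\myhedge}{\textsc{Hedged Ranking}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Matching Size, Utilitarian and Egalitarian Welfare in Online Fair Division:\\ The Asymptotically Exact Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Aleksandrov and Walsh measure online fair division mechanisms by three objectives: the expected matching size, the utilitarian welfare and the ex ante egalitarian welfare. They recommend a different mechanism for each. We determine what one randomized mechanism without advice can guarantee for all three at once, as the number $n$ of agents grows. Utilities are non-negative and additive, the adversary is oblivious, and there may be more items than agents. A fraction $\beta$ of the optimal utilitarian welfare and a fraction $\gamma/n$ of the optimal egalitarian welfare are compatible for large $n$ iff $\beta+\gamma\le 1$. For each such pair, we find the best asymptotic ratio for the matching size, by giving a mechanism and a matching impossibility result. In particular, no mechanism is most competitive for both the matching size and the egalitarian welfare when $n$ is large. Insisting on the optimal egalitarian ratio $1/n$ lowers the best matching ratio from $1-1/e\approx 0.632$ to an explicit constant of about $0.575$.
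\end{abstract}

\section{Introduction}\label{sec:intro}

A food bank must pass on each donation before it learns about the next one. It would like to reach many charities, to send food where it is valued most, and to neglect nobody. Aleksandrov and Walsh \cite{aw2017} model these goals by the \emph{expected matching size} (ES), the \emph{utilitarian welfare} (UW) and the \emph{egalitarian welfare} (EW). Without advice, \myrank\ secures a fraction $1-1/e$ of the optimum for (ES) \cite{kvv1990}, \mymax\ is optimal for (UW), and \mylike\ secures a fraction $1/n$ for (EW). None of these three ratios can be improved for large $n$.

However, the food bank can run only one mechanism, so there is still room to improve the ratios \emph{jointly}. A lottery that runs \mymax\ with probability $\beta$, \mylike\ with probability $\gamma$ and \myrank\ otherwise inherits the ratios $(1-\beta-\gamma)(1-1/e)$, $\beta$ and $\gamma/n$. How much better can we do? Can a mechanism that is most competitive for (EW) reach a constant fraction of the agents? Can it reach as many as \myrank?

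\emph{Our contributions:} We answer these questions for general utilities, any number of items and $n\to\infty$. We give an explicit function $\Lambda$ such that $\Lambda(1-\beta,\gamma)$ is the best ratio for (ES) that is compatible with ratios $\beta$ for (UW) and $\gamma/n$ for (EW). Table~\ref{tab:one} lists some values. The impossibility result runs many small triangular instances in sequence, and lets agents from the early ones drain probability from the later ones. The mechanism shows that no adversary does better. It is a variant of \myrank\ in which an agent loses priority with each item that she likes. The boundary curve $\Lambda(p,0)=p(1-e^{-1/p})$ has appeared in bicriteria matching with large capacities \cite{kmz2013}. Our main work concerns $\gamma>0$. In that case, the part of an item that the mechanism can use freely depends on how many agents like it, and so is under the control of the adversary.

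\begin{table}[h]
\centering
\caption{Asymptotic ratios for (ES), given ratios $\beta$ for (UW) and $\gamma/n$ for (EW). The last row evaluates Proposition~\ref{prop:form} numerically.}\label{tab:one}
\setlength{\tabcolsep}{6pt}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
$(\beta,\gamma)$ & $(0,0)$ & $(0,\frac12)$ & $(0,1)$ & $(\frac12,0)$ & $(\frac12,\frac12)$\\ \hline
Inherited by the lottery & 0.632 & 0.316 & 0 & 0.316 & 0\\
Best possible & 0.632 & 0.606 & 0.575 & 0.432 & 0.409\\ \hline
\end{tabular}
\end{table}

Section~\ref{sec:pre} fixes the model and Section~\ref{sec:three} states the trade-off. We prove the impossibility result in Section~\ref{sec:imp} and analyse the mechanism in Section~\ref{sec:mech}. Section~\ref{sec:rel} covers related work and open questions.

\section{Preliminaries}\label{sec:pre}

{\bf Online fair division instance:} There are agents $a_1,\ldots,a_n$ with $n\ge2$, and indivisible items $o_1,\ldots,o_m$. Agent $a_i$ has a utility $u_{ij}\ge0$ for $o_j$, and utilities are additive. She \emph{likes} $o_j$ if $u_{ij}>0$. We write $N_j\neq\emptyset$ for the set of agents who like $o_j$, and $d_j=|N_j|$.

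{\bf Online setting:} The adversary is oblivious, i.e.\ it fixes the instance in advance. The mechanism knows $n$. In round $j$, it learns the true utilities for $o_j$ and irrevocably allocates or discards this item. It may randomize, and it receives no advice. Let $\pi_{ij}$ be the probability that $a_i$ gets $o_j$.

{\bf Objectives:} The value $\overline k$ of (ES) is the expected number of agents who get an item that they like. The values of (UW) and (EW) are $\overline u=\sum_{i,j}\pi_{ij}u_{ij}$ and $\overline e=\min_i\sum_j\pi_{ij}u_{ij}$. We write $k^*$, $u^*$ and $e^*$ for the three optima over offline allocations, each taken separately. Our proofs also apply if $e^*$ is taken over offline lotteries.

{\bf Performance measures:} We write ratios as fractions of the optimum. A mechanism is \emph{$(\alpha,\beta,\gamma)$-competitive} if
\[
\overline k\ge\alpha n,\qquad \overline u\ge\beta u^*,\qquad \overline e\ge\frac{\gamma}{n}\,e^*
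\]
hold on every instance with $k^*=n$. As in \cite{aw2017}, these are the instances in which all agents can get liked items, so $m\ge n$. We let $\alpha_n(\beta,\gamma)$ be the supremum of the $\alpha$ for which such a mechanism exists.

{\bf Mechanisms:} \mylike\ gives $o_j$ to a uniformly random agent in $N_j$. \myblike\ restricts this draw to the members of $N_j$ with fewest items, and \mymax\ restricts it to those with greatest utility. \myrank\ draws one random order of the agents, and gives $o_j$ to the first member of $N_j$ who has no item.

Theorems 1 and 2 of \cite{aw2017} suggest that some of these mechanisms already do well for both (ES) and (EW). They state a ratio of $1/2$ for \mylike\ and (ES), although the proof allows for worse instances, and a ratio of $1/n$ for \myrank, \myblike\ and (EW) with general utilities and $m=n$. The next two examples show that these guarantees do not hold.

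\begin{example}[{\bf \mylike\ reaches few agents}]
Let $m=n$ and $s=\lceil\sqrt n\rceil$. Item $o_j$ is liked by $a_j$ and by $a_1,\ldots,a_s$. Then $k^*=n$, but \mylike\ has $\overline k\le s+n/s=O(\sqrt n)$.\qed
\end{example}

\begin{example}[{\bf \myrank\ and \myblike\ neglect an agent}]
Let $m=n=2t+1$ and $u_{ii}=1$ for all $i$. Agent $a_{t+1}$ has utility $2^{-t}/t$ for each of $o_1,\ldots,o_t$. Agents $a_{t+2},\ldots,a_n$ have utility $1$ for $o_{t+1}$. All other utilities are $0$, so $e^*=1$. \myblike\ gives $o_{t+1}$ to $a_{t+1}$ only if she misses the first $t$ items, which has probability $2^{-t}$. \myrank\ does so only if she is ranked after $a_1,\ldots,a_t$ and before all others, which has probability $t!^2/(2t+1)!\le2^{-t}$. Both have $\overline e\le2^{1-t}$.\qed
\end{example}

\section{Online Fair Division with Three Objectives}\label{sec:three}

For $0<c<q$, we put $\theta_c(q)=q\ln\frac{q}{q-c}$. With $\rho=\frac q{q-c}>1$, we have
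\begin{equation}\label{eq:theta}
\partial_c\theta_c(q)=\rho,\qquad \theta_c'(q):=\partial_q\theta_c(q)=-(\rho-1-\ln\rho)<0 .
\end{equation}
Let $0<p\le1$ and $0\le\gamma\le p$. We write $q_f=p-\gamma f$ and define
\[
V(F,c)=c+\int_0^F\bigl(1-\theta_c(q_f)\bigr)\,df,\qquad
\Lambda(p,\gamma)=\inf_{0<F<1}\ \sup_{0<c<q_F}V(F,c).
\]
We also set $\Lambda(0,0)=0$. Informally, $p=1-\beta$ is what remains of an item once the highest bidder has had her share. The value $q_f$ is what remains once $fn$ further agents have had $\gamma/n$ each.

\begin{theorem}\label{thm:main}
Fix $\beta,\gamma\ge0$, and allow general utilities and any $m\ge n$. If $\beta+\gamma\le1$, then
\[
\lim_{n\to\infty}\alpha_n(\beta,\gamma)=\Lambda(1-\beta,\gamma).
\]
If $\beta+\gamma>1$ and $n$ is large, then no mechanism is $(0,\beta,\gamma)$-competitive.
\end{theorem}

This result follows from Theorems~\ref{thm:imp} and~\ref{thm:mech} below. We first record some properties of $\Lambda$. By \eqref{eq:theta}, $V(F,\cdot)$ is strictly concave. Its maximizer $c(F)$ is the solution of
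\begin{equation}\label{eq:cF}
\int_0^F\frac{q_f}{q_f-c}\,df=1 .
\end{equation}
A unique solution exists because the integral increases from $F$ to $\infty$ as $c$ goes from $0$ to $q_F$. Since $V(F,c)\le p+F$ and $\theta_{\lambda c}(\lambda q)=\lambda\theta_c(q)$, we also have
\begin{equation}\label{eq:scale}
\Lambda(p,\gamma)\le p,\qquad \Lambda(\lambda p,\lambda\gamma)\ge\lambda\Lambda(p,\gamma)\quad\text{for }0<\lambda\le1 .
\end{equation}

\begin{proposition}\label{prop:form}
Let $0<p\le1$. Then $\Lambda(p,0)=p(1-e^{-1/p})$. For $0<\gamma\le p$, there is a unique $z\in(p-\gamma,p)$ such that $c=z(1-e^{-1/z})$ satisfies
\begin{equation}\label{eq:z}
p-z+c\ln\frac{p-c}{z-c}=\gamma ,
\end{equation}
and for this $z$ we have
\[
\Lambda(p,\gamma)=\frac c2+\frac{2p-z+p^2\ln(1-c/p)}{2\gamma}.
\]
\end{proposition}

\begin{proof}
Let $v(F)=V(F,c(F))$. We abbreviate $c=c(F)$, $z=q_F$, $\rho=z/(z-c)$ and $J=\int_0^Fq_f(q_f-c)^{-2}df$. Differentiating \eqref{eq:cF} gives $c'(F)=-\rho/J$. Hence,
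\[
v'(F)=1-z\ln\rho,\qquad v''(F)=\rho^2/J-\gamma(\rho-1-\ln\rho).
\]
We claim that $v''>0$. This is clear for $\gamma=0$. For $\gamma>0$, equation \eqref{eq:cF} integrates to \eqref{eq:z}. As $\gamma\le p$, it implies $\ln\frac{p-c}{z-c}\le\frac zc=\frac{\rho}{\rho-1}$. Therefore,
\[
\gamma J\le\ln\frac{p-c}{z-c}+\frac{c}{z-c}\le\frac\rho{\rho-1}+\rho-1 .
\]
It follows that $\gamma J(\rho-1-\ln\rho)\le\rho+(\rho-1)^2<\rho^2$, as claimed.

By \eqref{eq:cF}, $\rho\ge1/F$, so $v'<0$ near $0$. Together with $v(F)\le p+F$, this gives $v<1$ near $0$. Letting $c\to0$ in $V(F,c)$ shows $v(F)\ge F$. Thus $v$ has an interior minimum, which is the only zero of $v'$. The condition $v'=0$ says that $\theta_c(z)=1$, i.e.\ $c=z(1-e^{-1/z})$. If $\gamma=0$, then $z=p$ and $v=c$ at this point. If $\gamma>0$, then $F=(p-z)/\gamma$, and integration by parts gives
\[
\int_z^p\theta_c(q)\,dq=-\frac{p^2}{2}\ln(1-c/p)-\frac z2+\frac{c\gamma}2 .
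\]
Substituting this into $V$ yields the formula.\qed
\end{proof}

For $p=\gamma=1$, we get $z\approx0.647$, $c\approx0.509$ and $\Lambda(1,1)\approx0.575$.

\section{An Impossibility Result}\label{sec:imp}

\begin{theorem}\label{thm:imp}
Fix $\beta,\gamma\ge0$. If $\beta+\gamma>1$ and $n$ is large, then no mechanism is $(0,\beta,\gamma)$-competitive. If $\beta+\gamma\le1$, then $\limsup_n\alpha_n(\beta,\gamma)\le\Lambda(1-\beta,\gamma)$. Both claims hold even if the mechanism is promised that $m=2n$.
\end{theorem}

We first turn the two welfare guarantees into constraints on single items. Let $L=2n^4$. An instance with $n$ items is \emph{steep} if, for each $j$, we have $u_{1j}=L^{2j}$ and $u_{ij}=L^{2j-1}$ for all $a_i\in N_j\setminus\{a_1\}$.

\begin{lemma}\label{lem:force}
On a steep instance, each $(0,\beta,\gamma)$-competitive mechanism has $\pi_{1j}\ge\beta-n^{-3}$ and $\pi_{ij}\ge\gamma/n-n^{-3}$ for all $j$ and all $a_i\in N_j\setminus\{a_1\}$.
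\end{lemma}

\begin{proof}
The probabilities in round $j$ do not depend on later items, so we may replace these items. First, continue after $o_j$ with one item per agent, which only she likes and which has utility $1$. Then $k^*=n$, $u^*\ge L^{2j}$ and $\overline u\le\pi_{1j}L^{2j}+2nL^{2j-1}$. This gives the first bound. Alternatively, continue with one such item of utility $L^{2j}$ for each agent except $a_i$. Then $k^*=n$, $e^*\ge L^{2j-1}$ and $\overline e\le\pi_{ij}L^{2j-1}+nL^{2j-2}$. This gives the second bound.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:imp}]
Consider first the steep instance in which all agents like all items. Lemma~\ref{lem:force} gives $\beta+\gamma(n-1)/n\le1+n^{-2}$, which proves the first claim. If $\beta=1$, it also gives $\overline k\le1+n^{-2}$. We may therefore assume that $p=1-\beta>0$ and $\gamma\le p$.

Fix $F\in(0,1)$, $c=c(F)$ and an integer $t\ge1$. The function $\rho(f)=q_f/(q_f-c)$ is non-decreasing, and $\int_0^F\rho=1$. For large $n$ and $g=0,\ldots,t-1$, put
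\[
h=\lfloor(n-1)F/t\rfloor,\qquad n_g=\lfloor h\,\rho(gF/t)\rfloor .
\]
Then $n_g\ge h$ and $\sum_gn_g\le n-1$. Choose disjoint groups $B_g$ of $n_g$ agents that do not contain $a_1$. We call the other agents, including $a_1$, \emph{spare}.

We build a random steep instance in phases $g=0,\ldots,t-1$. Phase $g$ starts with $R=B_g$ and repeats the following step while $|R|>h$.
\begin{quote}
An item arrives that is liked by $a_1$, by all hubs of earlier phases and by all agents in $R$. Then a uniformly random agent \emph{leaves} $R$.
\end{quote}
The $h$ agents who remain in $R$ are the \emph{hubs} of phase $g$. After the last phase, for each hub and each spare agent, an item arrives that only she and $a_1$ like. There are $n$ items in total. Also, $k^*=n$, because each agent who leaves can take the last item that she likes.

We count all hubs and spare agents as matched, and bound the number of items that go to agents who leave. Condition on the instance up to some item of phase $g$. By Lemma~\ref{lem:force}, this item goes to $R$ with probability at most $p-\gamma gh/n+n^{-2}$. Whichever member of $R$ gets it, she later leaves with probability $1-h/|R|$. Hence, the average of $\overline k$ over our instances is at most
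\[
n-\sum_gn_g+\sum_g\Bigl(h+\bigl(p-\gamma gh/n+n^{-2}\bigr)\sum_{r=h+1}^{n_g}\bigl(1-h/r\bigr)\Bigr).
\]
On some instance, $\overline k$ does not exceed this bound. We divide by $n$, let $n\to\infty$ and then let $t\to\infty$. The fraction of spare agents vanishes, and we obtain
\[
\limsup_n\alpha_n(\beta,\gamma)\le\int_0^F\Bigl(1+q_f\bigl(\rho(f)-1-\ln\rho(f)\bigr)\Bigr)df=V(F,c).
\]
The equality uses $q_f(\rho(f)-1)=c\rho(f)$ and \eqref{eq:cF}. We now take the infimum over $F$.

Finally, all instances used here and in Lemma~\ref{lem:force} have at most $2n$ items. We can pad them to exactly $2n$ with items that only $a_1$ likes, at utility $1$. This affects none of the estimates.\qed
\end{proof}

\section{A Most Competitive Mechanism}\label{sec:mech}

\begin{theorem}\label{thm:mech}
Let $\beta,\gamma\ge0$ and $\beta+\gamma\le1$. There is a randomized online mechanism that does not know $m$ and that, on every instance, has
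\begin{enumerate}
\item[(a)] $\pi_{ij}\ge\gamma/n$ whenever $a_i$ likes $o_j$, and hence $\overline e\ge\frac\gamma ne^*$,
\item[(b)] $\overline u\ge\beta u^*$, and
\item[(c)] $\overline k\ge\Lambda(1-\beta,\gamma)\,k^*-O(n^{5/6})$, where the hidden constant is absolute.
\end{enumerate}
\end{theorem}

For $\beta=1$ we use \mymax, so let $\beta<1$. We first analyse a process that sets aside probability for (a) and (b), and simply takes credit for the agents whom the probability for (a) ought to reach. We then show how to reach nearly all of these agents. We write $\E[X;A]$ for the expectation of $X$ times the indicator of event $A$.

\subsection{Shifted Ranking}

The \myshift\ process has parameters $0<p\le1$ and $0\le\gamma\le p$. Let $\sigma=\gamma/n$. Each agent $a_i$ independently draws a uniform $y_i\in[0,1)$. Her \emph{score} in round $j$ is
\[
s_i(j)=y_i+\sigma\cdot|\{t\le j: a_i\in N_t\}| .
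\]
She is \emph{free} until the process matches her. In round $j$, let $S_j$ be the least score of a free agent in $N_j$, or $\infty$ if there is no such agent. The \emph{cutoff} $\tau_j$ is the largest $\tau\in[0,1]$ with
\[
\Pr[S_j<\tau]\le r_j:=p-\sigma d_j .
\]
If $S_j<\tau_j$, then $o_j$ is matched to the agent who attains $S_j$. Otherwise, it stays unmatched. Ties have probability $0$ and are broken by index.

The probability above is taken over all the draws. Thus $\tau_j$ is not random, and it depends only on $N_1,\ldots,N_j$. As $S_j$ has no finite atoms, either $\tau_j=1$ or $o_j$ is matched with probability exactly $r_j$. An agent whose score has reached $1$ can no longer be matched. We call $a_i$ \emph{covered} if she is matched or $s_i(m)\ge1$.

\begin{proposition}\label{prop:cover}
The expected number of covered agents is at least $\Lambda(p,\gamma)\,k^*-\sqrt n$.
\end{proposition}

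We need three lemmas. The first is the usual deletion property of \myrank\ \cite{kvv1990}. Whenever we delete agents, we keep the cutoffs and all other scores unchanged.

\begin{lemma}\label{lem:del}
Compare the runs on a set $X$ of agents and on $X\setminus\{a\}$. They make the same choices while $a$ is free. After each round, the free agents of the first run are those of the second plus at most one. The items matched in the first run are those matched in the second plus at most one.
\end{lemma}

\begin{proof}
Initially, $a$ is the extra free agent. If the first run does not match the extra agent in some round, then both runs act alike in it. If it does, there are two cases. Either the second run matches another agent, who becomes the extra agent, or it matches nobody, and the runs agree from then on.\qed
\end{proof}

Let $\ell_j=\min(S_j,\tau_j)$, and let $\ell_j^{-i}$ be the same quantity in the run without $a_i$. We define the \emph{level} of $a_i$ by $x_i(0)=0$ and
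\[
x_i(j)=\begin{cases}\max\{x_i(j-1)+\sigma,\ \ell_j^{-i}\}&\text{if }a_i\in N_j,\\ x_i(j-1)&\text{otherwise.}\end{cases}
\]
The level of $a_i$ does not depend on $y_i$. It plays the role of the critical rank in \cite{djk2013}.

\begin{lemma}\label{lem:level}
The levels have the following properties.
\begin{enumerate}
\item[(i)] If $a_i\in N_j$, then $x_i(j)\ge\ell_j$.
\item[(ii)] Agent $a_i$ is covered with probability $\E\min\{1,x_i(m)\}$.
\item[(iii)] For every continuous, non-increasing $\phi\ge0$ on $[0,\infty)$,
\[
\sum_{a_i\in N_j}\E\int_{x_i(j-1)+\sigma}^{x_i(j)}\phi(x)\,dx\ \ge\ r_j\,\E[\phi(\ell_j);\ell_j<1].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:del} gives $\ell_j\le\ell_j^{-i}$, and so (i). It also shows that, barring ties, a free $a_i\in N_j$ is matched in round $j$ iff $s_i(j)<\ell_j^{-i}$. By induction, $a_i$ is matched within the first $j$ rounds iff $s_i(j)<x_i(j)$.

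Fix all draws except $y_i$. Then $s_i(j)$ has density $1$ on $[b,b+1)$, where $b=s_i(j)-y_i$ and $0\le b\le x_i(j)$. Agent $a_i$ is not covered iff $x_i(m)\le s_i(m)<1$. This proves (ii).

An agent $a_i\in N_j$ is matched in round $j$ iff $s_i(j)\in[x_i(j-1)+\sigma,x_i(j))$, in which case $\ell_j=s_i(j)$. If this interval is not empty, then it lies in $[b,1)$. The left side of (iii) therefore equals $\E[\phi(\ell_j);\ell_j<\tau_j]$. If $\tau_j=1$, we are done as $r_j\le1$. Otherwise, the event $\ell_j<\tau_j$ has probability $r_j$, and outside it $\phi(\ell_j)$ takes its least value $\phi(\tau_j)$. Hence, the left side is at least $r_j\E\phi(\ell_j)$.\qed
\end{proof}

For $0<c<q$ and $x\ge0$, we define
\[
\mu_q(x)=\max\{0,\,1-(1-c/q)e^{x/q}\},\qquad M_q(x)=\int_0^x\mu_q(t)\,dt .
\]
The function $\mu_q$ takes values in $[0,1]$, is non-increasing and is $(1/c)$-Lipschitz.

\begin{lemma}\label{lem:calc}
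The function $M_q(x)$ is continuously differentiable in $q$, and
\begin{enumerate}
\item[(i)] $M_q(x)\le\theta_c(q)-c$,
\item[(ii)] $x-M_q(x)\ge c-q\mu_q(x)$,
\item[(iii)] $-\partial_qM_q(x)\ge|\theta_c'(q)|\cdot\bigl(1-\mu_q(x)/\mu_q(0)\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $x\ge\theta_c(q)$, we have $\mu_q(x)=0$ and $M_q(x)=\theta_c(q)-c$. This gives (i) for all $x$, and (ii) and (iii) for $x>\theta_c(q)$. For $x\le\theta_c(q)$, put $\rho=q/(q-c)$ and $\xi=x/q\le\ln\rho$. Then $M_q(x)=x-(q-c)(e^\xi-1)$, so (ii) holds with equality. Further,
\[
-\partial_qM_q(x)=e^\xi-1-\frac{\xi e^\xi}{\rho},\qquad 1-\frac{\mu_q(x)}{\mu_q(0)}=\frac{e^\xi-1}{\rho-1}.
\]
By \eqref{eq:theta}, the two formulas for the derivative agree at $\xi=\ln\rho$. Claim (iii) is trivial for $\xi=0$, and otherwise rearranges to $\frac{\xi e^\xi}{e^\xi-1}\le\frac{\rho\ln\rho}{\rho-1}$. This holds because $\xi/(1-e^{-\xi})$ is increasing.\qed
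\end{proof}

\begin{proof}[of Proposition~\ref{prop:cover}]
Fix a maximum matching of agents to liked items. Let $j(i)$ be the round of the item of $a_i$ in this matching, or $0$ if she has none. Call $a_i$ \emph{full} if $x_i(m)\ge1$, and let $nF$ be the expected number of full agents. By Lemma~\ref{lem:level}(ii), the expected number of covered agents is
\begin{equation}\label{eq:C}
C=nF+\E\sum_{a_i\text{ not full}}x_i(m).
\end{equation}
If $nF\ge k^*$, we are done. So let $nF<k^*$, and fix any $c\in(0,q_F)$.

\emph{The potential.} After round $j$, agent $a_i$ is \emph{active} if she is full or $j(i)>j$. Otherwise, she is \emph{retired}. This status depends on the whole run, which is harmless as it is used only in the analysis. If $\gamma>0$, we let $q$ range over $(c,p]$ and put $H(q)=\int_q^p\frac{p-s}{\gamma}|\theta_c'(s)|\,ds$. If $\gamma=0$, we allow only $q=p$ and put $H(p)=0$. Define
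\[
\Psi_j(q)=\E\Bigl[\sum_{a_i\text{ active}}M_q(x_i(j))+\sum_{a_i\text{ retired}}x_i(j)\Bigr]-nH(q),\qquad \Phi_j=\max_q\Psi_j(q).
\]
The maximum exists because levels are bounded, $M_q(x)\le x$, and $H(q)\to\infty$ as $q\to c$. Clearly, $\Phi_0=0$. If $o_j$ is not in the fixed matching, then nobody retires in round $j$ and no level falls, so $\Phi_j\ge\Phi_{j-1}$. If $j=j(i^*)$ for some agent $a_{i^*}$, we claim that
\begin{equation}\label{eq:step}
\Phi_j-\Phi_{j-1}\ge c\Pr[a_{i^*}\text{ is not full}]-\frac1{nc}.
\end{equation}

\emph{One round.} Let $q$ maximize $\Psi_{j-1}$. This number is not random. Put $b_i=1-\mu_q(x_i(j-1))/\mu_q(0)$ if $a_i$ is active after round $j-1$, and $b_i=0$ otherwise. Then $b_i\in[0,1]$ and
\begin{equation}\label{eq:hubs}
\sigma\,\E\sum_ib_i\le p-q .
\end{equation}
Indeed, this is trivial for $\gamma=0$. For $\gamma>0$, the left derivative of $\Psi_{j-1}$ at $q$ is non-negative. By Lemma~\ref{lem:calc}(iii), it is at most $|\theta_c'(q)|\bigl(n(p-q)/\gamma-\E\sum_ib_i\bigr)$, and \eqref{eq:hubs} follows.

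Let $G=\E[\mu_q(\ell_j);\ell_j<1]$, so that $0\le G\le\mu_q(0)\le1$. We pass from $\Psi_{j-1}(q)$ to $\Psi_j(q)$ in three steps.
\begin{enumerate}
\item Raise the level of each $a_i\in N_j$ by $\sigma$. Her term starts with slope $\mu_q(0)(1-b_i)$ if she is active, and has slope $1$ if she is retired. In both cases, it gains at least $\sigma G(1-b_i)-\sigma^2/c$. By \eqref{eq:hubs} and $d_j\sigma^2\le1/n$, the expected total gain is at least $(\sigma d_j-p+q)G-1/(nc)$.
\item Raise these levels further to $x_i(j)$. Each term has slope at least $\mu_q(x)$ at level $x$. By Lemma~\ref{lem:level}(iii), the expected gain is at least $(p-\sigma d_j)G$.
\item Retire $a_{i^*}$ if she is not full. In this event, $\ell_j\le x_{i^*}(j)<1$ by Lemma~\ref{lem:level}(i). As $x-M_q(x)$ is non-decreasing, her term gains at least $\ell_j-M_q(\ell_j)$. By Lemma~\ref{lem:calc}(ii), the expected gain is at least $c\Pr[a_{i^*}\text{ is not full}]-qG$.
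\end{enumerate}
The multiples of $G$ cancel. Since $\Phi_j\ge\Psi_j(q)$, this proves \eqref{eq:step}.

\emph{All rounds.} Summing \eqref{eq:step} gives $\Phi_m\ge c(k^*-nF)-1/c$. After round $m$, exactly the full agents are active. By \eqref{eq:C} and Lemma~\ref{lem:calc}(i),
\[
\Phi_m\le C-nF-nFc+n\max_q\bigl(F\theta_c(q)-H(q)\bigr).
\]
The last maximum equals $\int_0^F\theta_c(q_f)\,df$. This is immediate for $\gamma=0$. For $\gamma>0$, the derivative in $q$ is $|\theta_c'(q)|((p-q)/\gamma-F)$. So the maximum is at $q=q_F$, and integration by parts gives its value. Consequently,
\[
C\ge ck^*+n\int_0^F\bigl(1-\theta_c(q_f)\bigr)\,df-\frac1c .
\]
We may replace $1/c$ here by $\sqrt n$. For $c\ge n^{-1/2}$ this is a weaker bound, and for $c<n^{-1/2}$ it follows from $C\ge nF$.

If $F=0$, we let $c\to p$ and use \eqref{eq:scale}. Otherwise, put $F'=nF/k^*\in[F,1)$ and $c=c(F')<q_{F'}\le q_F$. As $\theta_c$ is decreasing,
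\[
n\int_0^F\bigl(1-\theta_c(q_f)\bigr)df=k^*\int_0^{F'}\bigl(1-\theta_c(q_{fk^*/n})\bigr)df\ge k^*\int_0^{F'}\bigl(1-\theta_c(q_f)\bigr)df .
\]
Thus $C\ge k^*V(F',c(F'))-\sqrt n\ge k^*\Lambda(p,\gamma)-\sqrt n$.\qed
\end{proof}

\subsection{Hedged Ranking}

We must now find items for the free agents whose scores reach $1$. Many scores may reach $1$ in the same round, so we spread the claim of each such agent over many rounds. We then round these small claims by the marking technique of Cohen and Wajc \cite{cw2018}. We prove the version that we need.

\begin{lemma}\label{lem:round}
Let $0<\eps<1$ and $\eta>0$. Fix weights $w_{ij}\in[0,\eta]$ with $\sum_iw_{ij}\le1-\eps$ for all $j$ and $\sum_jw_{ij}\le1-\eps$ for all $i$. Suppose that $w_{1j},\ldots,w_{nj}$ are revealed in round $j$. There is an online procedure that serves at most one agent per round and each agent at most once. It serves $a_i$ in round $j$ with probability at most $w_{ij}$, and it serves at least $\sum_{i,j}w_{ij}-n\eta/\eps^3$ agents in expectation.
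\end{lemma}

\begin{proof}
All agents start unmarked. In round $j$, let $Q_i=1-\sum_{t<j}w_{it}$ and $\lambda_i=w_{ij}/Q_i\le\min\{1,\eta/\eps\}$. Let $T$ be the sum of $\lambda_i$ over the unmarked agents. If $T\le1$, pick at most one unmarked agent, namely $a_i$ with probability $\lambda_i$, and mark and serve her. If $T>1$, mark each unmarked $a_i$ independently with probability $\lambda_i$, and serve nobody.

In both cases, an unmarked $a_i$ stays unmarked with probability $1-\lambda_i$. Two unmarked agents $a_i,a_{i'}$ both do so with probability at most $(1-\lambda_i)(1-\lambda_{i'})$. By induction, $a_i$ is unmarked before round $j$ with probability $Q_i$, and these events have pairwise non-positive covariances. Hence, $a_i$ becomes marked in round $j$ with probability $w_{ij}$. Also, $\E T=\sum_iw_{ij}\le1-\eps$ and $\mathrm{Var}\,T\le\sum_i\lambda_i^2Q_i\le(\eta/\eps)\E T$.

If $T>1$, then $T-\E T\ge\eps T$, and so $T\le T^2\le(T-\E T)^2/\eps^2$. Round $j$ thus serves an agent with probability $\E[T;T\le1]\ge(1-\eta/\eps^3)\E T$. We sum over $j$ and use $\sum_{i,j}w_{ij}\le n$.\qed
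\end{proof}

We now define the \myhedge\ mechanism. Put $p=1-\beta$ and
\[
\eps=n^{-1/6},\qquad K=\lceil n^{5/6}\rceil,\qquad \eta=\frac1{K\eps}\le n^{-2/3}.
\]
Each round has three stages. No stage takes account of the allocations made by a later stage, in any round.

{\bf Stage 1:} Run a round of \myshift\ with parameters $(1-\eps)p$ and $(1-\eps)\gamma$, and allocate $o_j$ accordingly if it is matched. From now on, $\sigma=(1-\eps)\gamma/n$ and $r_j=(1-\eps)(p-\gamma d_j/n)$. The words ``free'' and ``matched'' refer to this stage only.

{\bf Stage 2:} The \emph{window} of $a_i$ is
\[
W_i=\{j: a_i\in N_j,\ 1\le s_i(j)<1+K\sigma\}.
\]
It depends on no draw other than $y_i$. It has at most $K$ rounds, and $\Pr[j\in W_i]\le K\sigma$. Let $A_{ij}$ be the indicator that $o_j$ is unmatched in the run without $a_i$. By Lemma~\ref{lem:del}, $\E A_{ij}\ge1-r_j\ge\eps+\sigma d_j$. Define the \emph{raw weight}
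\[
\hat w_{ij}=\begin{cases}1/(K\,\E A_{ij})&\text{if $j\in W_i$, $a_i$ is free and $o_j$ is unmatched,}\\0&\text{otherwise.}\end{cases}
\]
Note that $\hat w_{ij}\le\eta$. We divide the raw weights of round $j$ by $\max\{1,\sum_i\hat w_{ij}\}$. We then truncate each of them just enough to keep the running total of its agent at most $1$. Multiplying the results by $1-\eps$ gives weights $w_{ij}$. We pass these to the procedure of Lemma~\ref{lem:round}, which uses its own random bits. If it serves an agent, she gets $o_j$. This can happen only if she likes $o_j$ and Stage 1 has left it unmatched.

{\bf Stage 3:} Let $\nu_{ij}$ be the overall probability that Stage 2 gives $o_j$ to $a_i$. Let $P_j$ be the overall probability that $o_j$ is still unallocated after Stage 2. In that event, give it to each $a_i\in N_j$ with probability $(\gamma/n-\nu_{ij})/P_j$. With the remaining probability, give it to an agent with the greatest utility for it.

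The numbers $\tau_j$, $\E A_{ij}$, $\nu_{ij}$ and $P_j$ are determined by $N_1,\ldots,N_j$, so the mechanism is online. We check next that Stage 3 is well defined.

\subsection{Utilitarian and Egalitarian Welfare}

\begin{proof}[of Theorem~\ref{thm:mech}(a) and (b)]
While $a_i$ is free, Stage 1 agrees with the run without her. Hence, $\hat w_{ij}\le\mathbf 1[j\in W_i]\,A_{ij}/(K\,\E A_{ij})$. As $A_{ij}$ is independent of $y_i$, we get $\nu_{ij}\le\E\hat w_{ij}\le\sigma\le\gamma/n$. Moreover,
\[
P_j\ge1-r_j-\sum_{a_i\in N_j}\nu_{ij}\ge\beta+\sum_{a_i\in N_j}\Bigl(\frac\gamma n-\nu_{ij}\Bigr).
\]
So Stage 3 is well defined, and it gives $o_j$ to an agent with the greatest utility with overall probability at least $\beta$. This proves (b). Stages 2 and 3 together give $o_j$ to each $a_i\in N_j$ with probability at least $\gamma/n$. Her expected utility is thus at least $\frac\gamma n\sum_ju_{ij}\ge\frac\gamma ne^*$. This proves (a).\qed
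\end{proof}

\subsection{Expected Matching Size}

We use the following consequence of the Efron--Stein inequality \cite[Chapter 3]{blm2013}. If a function of at most $n$ independent variables changes by at most $\eta$ when any one variable changes, then its variance is at most $n\eta^2$.

\begin{proof}[of Theorem~\ref{thm:mech}(c)]
By Proposition~\ref{prop:cover} and \eqref{eq:scale}, Stage 1 covers at least $\Lambda(p,\gamma)k^*-\eps n-\sqrt n$ agents in expectation. Let $U$ be the expected number of agents who are covered but never matched. Stage 2 serves only such agents, so it suffices to show that it serves $U-O(n^{5/6})$ agents in expectation. If $\gamma=0$, then $U=0$. So let $\gamma>0$.

\emph{Short windows.} If $a_i$ is covered but never matched, then $|W_i|=K$ unless $1\le s_i(m)<1+K\sigma$. The latter event has probability at most $K\sigma\le K/n$.

\emph{Weight of an agent.} If $a_i$ is never matched, then $\sum_j\hat w_{ij}$ equals
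\[
R_i=\sum_{j\in W_i}\frac{A_{ij}}{K\,\E A_{ij}} .
\]
Fix a value of $y_i$ with $|W_i|=K$. Then $R_i$ is a function of the other draws, and it has mean $1$. For $i'\ne i$, let $Z$ be the same sum with the numerators taken from the run without both $a_i$ and $a_{i'}$. By Lemma~\ref{lem:del}, $R_i\in[Z-\eta,Z]$ whatever $y_{i'}$ is. So the conditional variance of $R_i$ is at most $n\eta^2$, and the conditional mean of $|R_i-1|$ is at most $\eta\sqrt n$. Summing over the agents, we obtain
\[
\E\sum_i\min\Bigl\{1,\sum_j\hat w_{ij}\Bigr\}\ge U-K-\eta n^{3/2}.
\]

\emph{Weight of an item.} Let $D_j$ be the number of agents $a_i$ with $j\in W_i$. It is a sum of independent indicators, so $\mathrm{Var}\,D_j\le\E D_j\le K\sigma d_j$. Since $\sum_i\hat w_{ij}\le D_j/(K\eps+K\sigma d_j)$, we have
\[
\Bigl(\sum_i\hat w_{ij}-1\Bigr)^+\le\bigl(\eta(D_j-\E D_j)-1\bigr)^+\le\eta^2(D_j-\E D_j)^2 .
\]
As $\sum_jD_j\le nK$, the divisions in Stage 2 remove an expected total weight of at most $\eta^2nK$.

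Truncation leaves each agent with the minimum of $1$ and her total weight after the divisions. The factor $1-\eps$ then removes at most $\eps n$ in total. We apply Lemma~\ref{lem:round} conditionally on $y_1,\ldots,y_n$. The expected number of served agents is at least
\[
U-K-\eta n^{3/2}-\eta^2nK-\eps n-n\eta/\eps^3=U-O(n^{5/6}).
\]
This completes the proofs of Theorems~\ref{thm:mech} and~\ref{thm:main}.\qed
\end{proof}

A mechanism is \emph{ex ante proportional} if each agent always expects at least $1/n$ of her total utility for the items. Every such mechanism is $(0,0,1)$-competitive, and \myhedge\ with $\gamma=1$ is ex ante proportional. We thus also obtain the price of this axiom.

\begin{corollary}
With general utilities and any $m\ge n$, the best ratio for (ES) of an ex ante proportional mechanism on instances with $k^*=n$ tends to $\Lambda(1,1)\approx0.575$ as $n\to\infty$.
\end{corollary}

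\section{Related Work and Conclusions}\label{sec:rel}

The three objectives come from \cite{aw2017}, and \mylike\ and \myblike\ come from \cite{aagw2015}. For the egalitarian objective on its own, see also \cite{hkps2022,ks2022}. The closest work on joint guarantees is in bi-objective online matching. Korula, Mirrokni and Zadimoghaddam \cite{kmz2013} trade weight against cardinality, and obtain ratios of the form $p(1-e^{-1/p})$ when capacities are large. Esfandiari, Korula and Mirrokni \cite{ekm2016} give further algorithms and hardness results. Aggarwal et al.\ \cite{acmp2014} adapt \myrank\ to balance two colours of edges. Fairness between classes of agents, and its cost in matching size, is studied in \cite{bs2026,hhis2023}. These models do not guarantee each individual agent a share under general additive utilities, which is the constraint that shapes $\Lambda$ for $\gamma>0$.

Several of our tools are borrowed. Random triangular instances and the deletion property are from \cite{kvv1990}. Levels and exponential gain functions follow the analysis of \myrank\ in \cite{djk2013}. Marking is from \cite{cw2018}, and bounded differences were applied to \myrank\ in \cite{mt2021}. To our knowledge, the reuse of hubs across phases, the potential that re-optimizes its parameter in each round, and the resulting trade-off are new.

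We have found the limit to which the three advice-free guarantees of \cite{aw2017} can be combined when there are many agents. A decision maker who wants the egalitarian guarantee of \mylike\ can still reach about $57.5\%$ of the agents, and in the worst case no more. Three questions remain. First, Lemma~\ref{lem:force} uses instances with more items than agents. Under the promise $m=n$, our mechanism keeps its guarantees, but we have not shown that they are optimal. Second, \myhedge\ uses exact probabilities of its own behaviour, and we make no claim about its running time. Third, advice is known to help for the matching size alone \cite{dkr2016}, and we do not know how it moves the whole trade-off.

\begin{thebibliography}{99}

\bibitem{acmp2014}
Aggarwal, G., Cai, Y., Mehta, A., Pierrakos, G.: Biobjective online bipartite matching. In: WINE (2014) 218--231

\bibitem{aagw2015}
Aleksandrov, M., Aziz, H., Gaspers, S., Walsh, T.: Online fair division: Analysing a food bank problem. In: IJCAI (2015) 2540--2546

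\bibitem{aw2017}
Aleksandrov, M., Walsh, T.: Most competitive mechanisms in online fair division. In: KI (2017). arXiv:2006.15909

\bibitem{bs2026}
Borst, S., Springer, M.: Beyond the half-approximation: Fair and efficient online class matching. arXiv:2605.23408 (2026)

\bibitem{blm2013}
Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities: A Nonasymptotic Theory of Independence. Oxford University Press (2013)

\bibitem{cw2018}
Cohen, I.R., Wajc, D.: Randomized online matching in regular graphs. In: SODA (2018)

\bibitem{djk2013}
Devanur, N.R., Jain, K., Kleinberg, R.D.: Randomized primal-dual analysis of RANKING for online bipartite matching. In: SODA (2013)

\bibitem{dkr2016}
D\"urr, C., Konrad, C., Renault, M.: On the power of advice and randomization for online bipartite matching. In: ESA (2016). arXiv:1602.07154

\bibitem{ekm2016}
Esfandiari, H., Korula, N., Mirrokni, V.: Bi-objective online matching and submodular allocations. In: NIPS (2016) 2739--2747

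\bibitem{hkps2022}
Hajiaghayi, M., Khani, M., Panigrahi, D., Springer, M.: Online algorithms for the Santa Claus problem. In: NeurIPS (2022). arXiv:2210.07333

\bibitem{hhis2023}
Hosseini, H., Huang, Z., Igarashi, A., Shah, N.: Class fairness in online matching. In: AAAI (2023). arXiv:2203.03751

\bibitem{kvv1990}
Karp, R.M., Vazirani, U.V., Vazirani, V.V.: An optimal algorithm for on-line bipartite matching. In: STOC (1990) 352--358

\bibitem{ks2022}
Kawase, Y., Sumita, H.: Online max-min fair allocation. In: SAGT (2022)

\bibitem{kmz2013}
Korula, N., Mirrokni, V.S., Zadimoghaddam, M.: Bicriteria online matching: Maximizing weight and cardinality. In: WINE (2013) 305--318

\bibitem{mt2021}
Mihail, M., Tr\"obst, T.: Online matching with high probability. arXiv preprint (2021)

\end{thebibliography}

\end{document}
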